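# Relaxation without linearization in optimal switching control for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider terminal tracking for the linear heat equation with a time-dependent continuous-or-off control and a cost $\beta>0$ per switch. Bock de Barillas, Hante and Hintermüller showed that the binary restriction can be relaxed exactly once the tracking term is linearized. We extend their theorem to terminal costs of curvature at most $\kappa$, which include the original tracking term ($\kappa=1$). Every relaxed control can be rounded, keeping its continuous part and the trust-region constraint, at a loss of at most $C\min\{\kappa,\beta\log^2(2+\kappa/\beta)\}$. For $\kappa=0$ this is exact relaxation. If the control region has finite perimeter, the loss is at most $(\frac{2}{5\pi^2}+o(1))\beta\log^2(\kappa/\beta)$ as $\kappa/\beta\to\infty$. For quadratic models with $0<\kappa\le1$ and control regions of class $C^2$ compactly contained in the domain, we prove that both the order and the constant are optimal in the worst case over the data. In particular, exactness fails for each such $\kappa$.

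**Mathematics Subject Classification.** 35K05, 49J45, 49M41, 90C11.

**Keywords and phrases:** Heat equation, mixed-integer optimal control, total variation, relaxation gap, Blaschke products.

## Introduction

Heaters, pumps and generators typically either run within an operating range or stand still, and each change between the two states causes wear. Planning their operation leads to control problems for partial differential equations with binary decisions and switching costs [1, 2]. A common approach is to admit fractional decisions first and to round afterwards, so one needs to know how much is lost in rounding. The switching cost matters here: without it, optimal controls for the heat equation with terminal observation can switch infinitely often [3].

Several lines of work address this question. Sum-up rounding approximates relaxed trajectories of ordinary [4] and partial [5] differential equations. On a grid of width $h$ it may use a number of switches of order $1/h$, and its error estimates are algebraic in $h$. With a cost $\beta$ per switch, balancing these estimates bounds the loss by a power $\beta^q$ with $q<1$. Sager and Zeile [6] and Bestehorn *et al.* [7] build switching limits or costs into the rounding step, and Buchheim *et al.* [8] work with the convex hull of the admissible switching patterns. Trust-region methods with linearized integer subproblems are analyzed in [9, 10], and relaxations of such subproblems in [11]. If the objective is the sum of a linear term and the total variation, the coarea formula shows that thresholding loses nothing [12, 13]. The work closest to ours is that of Bock de Barillas, Hante and Hintermüller [2]. Their main result, Theorem 3.5, establishes this exactness for a trust-region subproblem of a continuous-or-off control problem for the heat equation. It requires the tracking term to be linearized.

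In this paper we remove the linearization. We admit any differentiable terminal cost of curvature at most $\kappa$, where $\kappa=0$ covers the subproblem of [2] and $\kappa=1$ covers the original problem. Theorem 3.1 rounds every relaxed control at a loss of at most
$$C\min\{\kappa,\ \beta\log^2(2+\kappa/\beta)\},$$
for any measurable control region and uniformly in the target, the reference control and the trust region. It contains Theorem 3.5 of [2]. For control regions of finite perimeter, the leading term of the bound as $\kappa/\beta\to\infty$ is $\frac{2}{5\pi^2}\beta\log^2(\kappa/\beta)$. Theorem 4.4 gives matching worst-case lower bounds for quadratic models with $0<\kappa\le 1$ and interior control regions of class $C^2$. To our knowledge, neither the order nor the constant was known.

Our approach replaces the level sets in the coarea formula by binary controls that preserve $N$ prescribed integrals and have, on average, at most $2N$ additional switches. The construction combines the Hobby–Rice theorem [14] with digit-by-digit rounding from discrepancy theory [15]. For constant functions it is close to a theorem of Stromquist and Woodall [16]. To count the integrals that are needed, we use Blaschke products as in the work of Newman [17] and Andersson [18] on rational approximation and quadrature. The node distribution also comes from that theory; see [19]. Root-exponential bounds of a related kind are known for the eigenvalues of Gramians [20].

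Section 1 states the problem and proves the decomposition into binary controls. Section 2 reduces the terminal state to finitely many integrals. Section 3 contains the relaxation theorem, a rounding algorithm and a convex variant. The lower bounds are proved in Section 4, and Section 5 closes with open questions.

## 1. Problem formulation and preliminary results

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\omega\subset\Omega$ be measurable with $|\omega|>0$. Let $a,T,\alpha,\beta>0$, $\lambda\ge0$, $\rho\in[0,\infty]$, and $U=\{0\}\cup[u_a,u_b]$ with $0<u_a\le u_b$. We are given $y_0\in\mathcal H=L^2(\Omega)$, $u_{\rm ref}\in L^2(0,T)$ and an iterate $(u^k,v^k)$ with values in $U\times\{0,1\}$. We study

$$\min\ J(u,v)=\Phi(y(T))+\frac\alpha2\int_0^T v\,|u-u_{\rm ref}|^2\,\mathrm dt+\beta\,\mathrm{TV}(v)+\lambda\|v-v^k\|_{L^1}\tag{1.1a}$$

$$\text{s.t.}\quad \partial_ty-a\Delta y=u(t)v(t)\chi_\omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0,\tag{1.1b}$$

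$$u\in L^\infty(0,T;U),\qquad \|u-u^k\|_{L^2}\le\rho,\qquad v\in \mathrm{BV}(0,T;\{0,1\}).\tag{1.1c}$$

Here $\mathrm{TV}$ is the total variation on the open interval $(0,T)$. The terminal cost $\Phi:\mathcal H\to\mathbb R$ is Fréchet differentiable and has *curvature at most* $\kappa\ge0$, that is,
$$\Phi(z+h)\le\Phi(z)+(\Phi'(z),h)+\frac\kappa2\|h\|^2\qquad\text{for all }z,h\in\mathcal H.\tag{1.2}$$
Norms and inner products without index are those of $\mathcal H$. The main examples are the quadratic models
$$\phi_\kappa(z)=\frac12\|z^k-y_d\|^2+(z^k-y_d,z-z^k)+\frac\kappa2\|z-z^k\|^2,\tag{1.3}$$
where $y_d\in\mathcal H$ and $z^k$ is the terminal state of the iterate. For $\Phi=\phi_0$, problem (1.1) is the trust-region subproblem (3.1) of [2]. Since $\phi_1(z)=\frac12\|z-y_d\|^2$, the choice $\Phi=\phi_1$, $\lambda=0$, $\rho=\infty$ gives the original problem of [2].

We use the following notation.

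1. Let $A=-a\Delta$ with Dirichlet conditions and $S(t)=e^{-tA}$. Then
$$y(T;u,v)=S(T)y_0+K(uv),\qquad Kf=\int_0^Tf(t)\,S(T-t)\chi_\omega\,\mathrm dt.$$
The operator $K:L^2(0,T)\to\mathcal H$ is compact, and $\|Kf\|\le|\omega|^{1/2}\|f\|_{L^1}$.

2. The set of pairs satisfying (1.1c) is $\Theta$, and $\tilde\Theta$ is its relaxation with $v\in\mathrm{BV}(0,T;[0,1])$. As $K$ is compact, $J$ is bounded below on $\tilde\Theta$. The *relaxation gap* is
$$\operatorname{gap}=\inf_\Theta J-\inf_{\tilde\Theta}J\ge0.$$
We do not need the infima to be attained.

3. Let $\mu(I)=\|\chi_I(A)\chi_\omega\|^2$ be the spectral measure of $\chi_\omega$. It is finite, its support is bounded away from $0$, and
$$\|Kf\|^2=\int|\mathcal Lf(s)|^2\,\mathrm d\mu(s),\qquad \mathcal Lf(s)=\int_0^Te^{-s\tau}f(T-\tau)\,\mathrm d\tau.\tag{1.4}$$

4. Let $\mathcal B$ be the closed subset of $L^1(0,T)$ of functions with values in $\{0,1\}$. A Borel probability measure $P$ on $\mathcal B$ has *mean* $v$ if $\int\!\int_0^Tgw\,\mathrm dt\,\mathrm dP(w)=\int_0^Tgv\,\mathrm dt$ for all $g\in L^1(0,T)$.

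5. The positive constants $c,C$ may change from line to line. They, the constants in $O(\cdot)$ and the meaning of "large" depend only on $\Omega,\omega,a,T,u_b$, and in Theorem 4.4 also on $\alpha$.

We recall that $\mathrm{TV}$ is lower semicontinuous on $L^1(0,T)$, that its sublevel sets in $\mathcal B$ are compact, and that $\mathrm{TV}(v)=\int_0^1\mathrm{TV}(\chi_{\{v>\xi\}})\,\mathrm d\xi$ for $0\le v\le1$; see [21]. We also need the following result from [14].

**Lemma 1.1** (Hobby–Rice). *For $g_1,\dots,g_N\in L^1(0,T)$ there is a step function $\sigma:(0,T)\to\{-1,1\}$ with at most $N$ jumps such that $\int_0^Tg_j\sigma\,\mathrm dt=0$ for all $j$.*

It allows us to remove the last binary digit of a control without changing $N$ integrals.

**Lemma 1.2.** *Let $\delta=2^{-m}$ with $m\ge1$, let $v$ be a step function with values in $\delta\mathbb Z\cap[0,1]$, and let $D=\{t:v(t)/\delta\text{ is odd}\}$. Let $\sigma$ be a step function with values $\pm1$ and at most $N$ jumps. Then $v^\pm=v\pm\delta\sigma\chi_D$ take values in $2\delta\mathbb Z\cap[0,1]$, and*
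$$\tfrac12\big(\mathrm{TV}(v^+)+\mathrm{TV}(v^-)\big)\le\mathrm{TV}(v)+2N\delta.\tag{1.5}$$

*Proof.* The first assertion holds because $0$ and $1$ are even multiples of $\delta$. Put $h=\delta\sigma\chi_D$ and write $[\,\cdot\,]$ for the jump at a given time. That time contributes
$$\tfrac12\big(|[v]+[h]|+|[v]-[h]|\big)=\max\{|[v]|,|[h]|\}$$
to the left-hand side of (1.5). Consider the two one-sided values of $v/\delta$. If both are even, then $[h]=0$. If exactly one is odd, then $|[h]|=\delta\le|[v]|$. If they are odd and different, then $|[h]|\le2\delta\le|[v]|$. If they are odd and equal, then $[h]=0$ unless $\sigma$ jumps, in which case $|[h]|=2\delta$. This last case occurs at most $N$ times. □

Iterating this step gives a version of the coarea formula with integral constraints.

**Theorem 1.3.** *Let $v\in\mathrm{BV}(0,T;[0,1])$, $N\ge0$ and $g_1,\dots,g_N\in L^1(0,T)$. There is a probability measure $P$ on $\mathcal B$ with mean $v$ such that*
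$$\int\mathrm{TV}(w)\,\mathrm dP(w)\le\mathrm{TV}(v)+2N\tag{1.6}$$
*and $\int_0^Tg_j(w-v)\,\mathrm dt=0$ for all $j$ and $P$-almost all $w$. For $N=0$ one can take the distribution of $\chi_{\{v>\xi\}}$ with $\xi$ uniform in $(0,1)$.*

*Proof.* The case $N=0$ follows from the coarea formula and $v=\int_0^1\chi_{\{v>\xi\}}\,\mathrm d\xi$. For general $N$, consider
$$v_{m,\theta}=2^{-m}\sum_{i=0}^{2^m-1}\chi_{\{v>(i+\theta)2^{-m}\}},\qquad\theta\in(0,1).$$
The coarea formula gives $\int_0^1\mathrm{TV}(v_{m,\theta})\,\mathrm d\theta\le\mathrm{TV}(v)$. A suitable $\theta$ therefore yields a step function $v_m$ with values in $2^{-m}\mathbb Z\cap[0,1]$ and
$$|v_m-v|\le2^{-m},\qquad\mathrm{TV}(v_m)\le\mathrm{TV}(v).\tag{1.7}$$

Starting from $v_m$, apply Lemma 1.2 successively with $\delta=2^{-m},\dots,2^{-1}$. In each step, take $\sigma$ from Lemma 1.1 for the functions $g_j\chi_D$, and continue with $v^+$ or $v^-$ with equal probability. Each step preserves the mean and the integrals against the $g_j$. The result is a finitely supported measure $P_m$ on $\mathcal B$ with mean $v_m$. It satisfies (1.6), because the step sizes sum to less than $1$.

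By (1.6) and the compactness of the sublevel sets of $\mathrm{TV}$, the sequence $(P_m)$ is tight. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $P$, and lower semicontinuity gives (1.6) for $P$. For $g\in L^1(0,T)$, the map $w\mapsto\int_0^Tgw\,\mathrm dt$ is bounded and continuous on $\mathcal B$. Hence $P$ has mean $v$, and along the subsequence
$$\int\Big|\int_0^Tg_j(w-v)\,\mathrm dt\Big|\,\mathrm dP(w)=\lim_m\Big|\int_0^Tg_j(v_m-v)\,\mathrm dt\Big|=0.\qquad\square$$

## 2. Reduction to finitely many moments

In this section we count how many integrals determine the terminal state to a given accuracy. For $\varepsilon>0$, let $N(\varepsilon)$ be the least $N\ge0$ for which there are $s_1,\dots,s_N>0$ such that, for all $f\in L^\infty(0,T)$,
$$\mathcal Lf(s_1)=\dots=\mathcal Lf(s_N)=0\quad\Longrightarrow\quad\|Kf\|\le\varepsilon\|f\|_{L^\infty}.\tag{2.1}$$
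The function $N(\cdot)$ is non-increasing and vanishes at $\varepsilon_0=T|\omega|^{1/2}$. We set
$$r=\tfrac54\ \text{ if $\omega$ has finite perimeter in $\mathbb R^d$},\qquad r=1\ \text{ otherwise}.$$

**Lemma 2.1.** *For all $s>0$ we have $\mu([s,\infty))\le Cs^{2-2r}$.*

*Proof.* For $r=1$ this holds because $\mu$ is finite. Let $\omega$ have finite perimeter, and let $\varrho_\delta$ be a standard mollifier of radius $\delta$. The inequality $\|\cdot\|_{L^2}^2\le\|\cdot\|_{L^1}\|\cdot\|_{L^\infty}$ gives
$$\|\chi_\omega-\varrho_\delta*\chi_\omega\|_{L^2}^2\le C\delta,\qquad\|\nabla(\varrho_\delta*\chi_\omega)\|_{L^2}^2\le C/\delta.$$
Let $\omega_\delta=\{x\in\omega:\operatorname{dist}(x,\partial\Omega)>2\delta\}$. Since $\Omega$ is Lipschitz, $|\omega\setminus\omega_\delta|\le C\delta$. By Young's inequality, both estimates remain true with $b_\delta=\varrho_\delta*\chi_{\omega_\delta}\in H_0^1(\Omega)$ in place of $\varrho_\delta*\chi_\omega$. Thus
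$$\mu([s,\infty))\le2\|\chi_\omega-b_\delta\|^2+\frac{2a}s\|\nabla b_\delta\|_{L^2}^2\le C\Big(\delta+\frac1{s\delta}\Big),$$
and we take $\delta=s^{-1/2}$. □

Blaschke factors of the right half-plane are described on a logarithmic scale by
$$\Big|\frac{e^x-e^z}{e^x+e^z}\Big|=e^{-\ell(x-z)},\qquad\ell(x)=\log\coth\frac{|x|}2.\tag{2.2}$$
The function $\ell$ is positive and decreasing in $|x|$. It satisfies $\ell(x)\le\log(1+2/|x|)$, and $\ell(x)\le Ce^{-|x|}$ for $|x|\ge1$. The expansion $\ell(x)=2\sum_{j\text{ odd}}e^{-j|x|}/j$ gives $\int_{\mathbb R}\ell\,\mathrm dx=\pi^2/2$.

For a large parameter $X$ we use the nodes
$$x_j=X-\pi\sqrt{j/r},\qquad j=0,1,2,\dots\tag{2.3}$$

**Lemma 2.2.** *Let $X$ be large, $1\le N\le X^2$, and $V(x)=\sum_{j=1}^N\min\{\ell(x-x_j),\ell(1/X)\}$. Then*
$$|V(x)-r(X-x)_+|\le C\log X\qquad\text{for all }x\ge x_N+\log X.$$

*Proof.* The density $\varpi(z)=2r\pi^{-2}(X-z)_+$ gives mass $1$ to each interval $[x_j,x_{j-1}]$. The function $h(z)=\min\{\ell(x-z),\ell(1/X)\}$ has total variation $2\ell(1/X)$. Hence
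$$\Big|V(x)-\int_{x_N}^\infty h\varpi\,\mathrm dz\Big|\le2\ell(1/X)\le C\log X.$$
Since $\varpi\le CX$ on $[x_N,\infty)$, replacing $h$ by $\ell(x-\cdot)$ changes the integral by at most $CX\int_{|z|<1/X}\ell\,\mathrm dz\le C\log X$. Extending the integral to $\mathbb R$ then adds at most $C\int_0^\infty e^{-\log X-z}(X+z)\,\mathrm dz\le C$. Finally, $\varpi$ is Lipschitz continuous and $\int|z|\ell(z)\,\mathrm dz<\infty$. So $\int_{\mathbb R}\ell(x-z)\varpi(z)\,\mathrm dz$ differs from $\frac{\pi^2}2\varpi(x)=r(X-x)_+$ by at most $C$. □

**Theorem 2.3.** *If $L=\log(1/\varepsilon)$ is large, then*
$$N(\varepsilon)\le\frac{L^2}{\pi^2r}+CL\log L.$$

*Proof.* For large $X$ let $p=1+1/X$, $N=\lceil r(X+2\log X)^2/\pi^2\rceil$ and $s_j=e^{x_j/p}$. Then $x_N\le-2\log X$. Suppose that $|f|\le1$ and that $F=\mathcal Lf$ vanishes at $s_1,\dots,s_N$. In the sector $|\arg s|<\pi/(2p)$ we have
$$|sF(s)|\le\frac{|s|}{\operatorname{Re}s}\le\frac1{\sin\frac{\pi}{2(X+1)}}\le X+1.$$
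Thus $\zeta\mapsto\zeta^{1/p}F(\zeta^{1/p})$ is holomorphic and bounded by $X+1$ in the right half-plane, and it vanishes at $e^{x_1},\dots,e^{x_N}$. We divide it by $\prod_j(\zeta-e^{x_j})/(\zeta+e^{x_j})$ and apply the maximum principle. By (2.2),
$$|sF(s)|\le(X+1)e^{-V(p\log s)}\qquad\text{for }s>0.$$

Let $s\in\operatorname{supp}\mu$ with $s\le e^X$. For large $X$ we have $x_N+\log X\le p\log s\le\log s+1$, so Lemma 2.2 gives $|F(s)|\le X^Ce^{-rX}s^{r-1}$. For $s>e^X$ we use $|F(s)|\le1/s$. By Lemma 2.1, each dyadic interval contributes at most $C$ to $\int s^{2r-2}\,\mathrm d\mu$, and $O(X)$ such intervals cover $\operatorname{supp}\mu\cap(0,e^X]$. Hence (1.4) yields
$$\|Kf\|^2\le X^Ce^{-2rX}\int_{s\le e^X}s^{2r-2}\,\mathrm d\mu+e^{-2X}\mu([e^X,\infty))\le X^{2C_1}e^{-2rX}$$
with a constant $C_1$. For $rX=L+(C_1+1)\log L$ and large $L$, the right-hand side is at most $\varepsilon^2$, and $N$ has the asserted size. □

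## 3. Relaxation without linearization

We now combine Theorems 1.3 and 2.3 to obtain the main result.

**Theorem 3.1.** *Let $\Phi$ satisfy (1.2), let $(u,v)\in\tilde\Theta$ and let $\varepsilon>0$. There is a probability measure $P$ on $\mathcal B$ with mean $v$ such that $P$-almost every $w$ satisfies*
$$(u,w)\in\Theta,\qquad\|y(T;u,w)-y(T;u,v)\|\le u_b\varepsilon,\tag{3.1}$$
*and*
$$\int J(u,w)\,\mathrm dP(w)\le J(u,v)+2\beta N(\varepsilon)+\frac\kappa2u_b^2\varepsilon^2.\tag{3.2}$$
*Moreover, the following statements hold.*

*a) If $\kappa=0$ and $(u,v)$ minimizes $J$ over $\tilde\Theta$, then for every $\xi\in[0,1)$ the pair $(u,\chi_{\{v>\xi\}})$ minimizes $J$ over $\Theta$ and over $\tilde\Theta$.*

*b) There is $w$ with $(u,w)\in\Theta$ and*
$$J(u,w)-J(u,v)\le C\min\{\kappa,\ \beta\log^2(2+\kappa/\beta)\}.\tag{3.3}$$

*c) If $\Lambda=\log(\kappa/\beta)$ is large, there is $w$ with $(u,w)\in\Theta$ and*
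$$J(u,w)-J(u,v)\le\beta\Big(\frac{\Lambda^2}{2\pi^2r}+C\Lambda\log\Lambda\Big).\tag{3.4}$$

*In particular, the right-hand sides of (3.3) and (3.4) bound the relaxation gap. The leading constant in (3.4) is $2/(5\pi^2)$ if $\omega$ has finite perimeter.*

*Proof.* Since $v^k$ is binary, $|w-v^k|=v^k+(1-2v^k)w$ whenever $0\le w\le1$, as observed in [2]. Let $z=y(T;u,v)$ and define $G\in L^1(0,T)$ by
$$G(t)=\big(\Phi'(z),S(T-t)\chi_\omega\big)u(t)+\frac\alpha2|u(t)-u_{\rm ref}(t)|^2+\lambda(1-2v^k(t)).$$
For all $w\in\mathrm{BV}(0,T;[0,1])$, inequality (1.2) gives
$$J(u,w)-J(u,v)\le\int_0^TG(w-v)\,\mathrm dt+\beta\big(\mathrm{TV}(w)-\mathrm{TV}(v)\big)+\frac\kappa2\|K(u(w-v))\|^2.\tag{3.5}$$

Take $N=N(\varepsilon)$ exponents as in (2.1), and apply Theorem 1.3 with $g_j(t)=u(t)e^{-s_j(T-t)}$. Almost every $w$ has finite variation, so $(u,w)\in\Theta$. For almost every $w$, the function $f=u(w-v)$ satisfies $|f|\le u_b$ and $\mathcal Lf(s_j)=0$ for all $j$. This proves (3.1). We now integrate (3.5) with respect to $P$. The first term on the right vanishes because $P$ has mean $v$, and (3.2) follows from (1.6) and (3.1).

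a) Take $\varepsilon=\varepsilon_0$. Then $N(\varepsilon)=0$, and $P$ can be taken as the distribution of the level sets. By (3.2), their average cost is at most the minimum $J(u,v)$, so almost all of them are optimal. Given any $\xi\in[0,1)$, choose optimal levels $\xi_i\downarrow\xi$. Then $\chi_{\{v>\xi_i\}}\to\chi_{\{v>\xi\}}$ in $L^1(0,T)$. The variation is lower semicontinuous and the other terms of $J(u,\cdot)$ are continuous on $\mathcal B$. Hence the limit has finite variation and is optimal.

b), c) Some $w$ satisfying (3.1) costs no more than the average in (3.2). The choice $\varepsilon=\varepsilon_0$ gives a loss of at most $C\kappa$. For $\kappa>0$, the choice $\varepsilon=(\beta/\kappa)^{1/2}$ gives a loss of at most $\beta(2N(\varepsilon)+u_b^2/2)$. Theorem 2.3 with $L=\Lambda/2$ now proves (3.4). Together with the monotonicity of $N(\cdot)$, it also gives $N(\varepsilon)\le C\log^2(2+\varepsilon^{-2})$ for all $\varepsilon>0$, which proves (3.3). □

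Part a) with $\Phi=\phi_0$ contains Theorem 3.5 of [2]; the passage from almost every level to every level is a standard argument. For $\kappa>0$, the role of thresholding is taken by the following deterministic procedure.

---

**Algorithm 1** Moment-preserving rounding

**Require:** $(u,v)\in\tilde\Theta$, exponents $s_1,\dots,s_N$ satisfying (2.1), and a depth $m\ge1$.

Replace $v$ by the step function $v_m$ from (1.7).

**for** $\delta=2^{-m},\dots,2^{-1}$ **do**

(1) Set $D=\{t:v(t)/\delta\text{ is odd}\}$.

(2) Minimize $\int_Du\,|e_{\mathbf c}|\,\mathrm dt$ over $\mathbf c\in\mathbb R^N$, where $e_{\mathbf c}(t)=1-\sum_jc_je^{-s_j(T-t)}$. Set $\sigma=\operatorname{sign}e_{\mathbf c}$ for a minimizer.

(3) Replace $v$ by whichever of $v\pm\delta\sigma\chi_D$ has the smaller value of $J(u,\cdot)$.

**end for**

---

**Remark 3.2.** Step (2) is a convex best approximation problem in a finite-dimensional space, so it has a solution. The exponential sum $e_{\mathbf c}$ has at most $N$ real zeros. Hence $\sigma$ has at most $N$ jumps, and the optimality condition reads $\int_Du\sigma e^{-s_j(T-t)}\,\mathrm dt=0$ for all $j$. By (1.5) and (3.5), step (3) raises the cost by at most $2\beta N\delta+\frac\kappa2u_b^2\varepsilon^2\delta^2$. By (1.7) and (3.5), the initialization raises it by at most $2^{-m}\|G\|_{L^1}+C\kappa4^{-m}$. Up to this last term, the binary output therefore loses at most $2\beta N+\frac\kappa2u_b^2\varepsilon^2$.

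Minimizing $J$ over $\tilde\Theta$ is still a non-convex problem, because of the product $uv$ and the set $U$. We can pass to a convex problem by a perspective formulation, *cf.* [22]. Let
$$\mathcal C=\operatorname{conv}\big(\{0\}\cup\{(1,u,u^2):u\in U\}\big)\subset\mathbb R^3.$$
For measurable $(v,f,g):(0,T)\to\mathcal C$ with $v\in\mathrm{BV}(0,T)$, consider
$$\begin{aligned}\min\ J_c(v,f,g)={}&\Phi(S(T)y_0+Kf)+\frac\alpha2\int_0^T(g-2u_{\rm ref}f+u_{\rm ref}^2v)\,\mathrm dt\\&+\beta\,\mathrm{TV}(v)+\lambda\|v-v^k\|_{L^1}\\ \text{s.t.}\quad&\int_0^T\big(g-2u^kf+(u^k)^2v\big)\,\mathrm dt\le\rho^2.\end{aligned}\tag{3.6}$$
This problem is convex if $\Phi$ is. For $(u,v)\in\tilde\Theta$, the triple $(v,uv,u^2v)$ is feasible and has cost $J(u,v)$. Thus (3.6) is a further relaxation.

**Corollary 3.3.** *Let $\Phi$ satisfy (1.2). For every feasible point of (3.6) and every $\varepsilon>0$, there is $(u,w)\in\Theta$ with*
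$$J(u,w)\le J_c(v,f,g)+2\beta N(\varepsilon)+\frac\kappa2u_b^2\varepsilon^2+2\beta.$$
*The last summand can be omitted if $\rho=\infty$.*

*Proof.* We use the Lyapunov–Aumann theorem: for a measurable, integrably bounded map with non-empty compact values in a Euclidean space, the set of integrals of measurable selections does not change if the values are replaced by their convex hulls ([23], Chapter 8).

Almost everywhere, $(f,g)(t)\in\operatorname{conv}\{v(t)(u,u^2):u\in U\}$. Given finitely many $a_i,b_i\in L^1(0,T)$, this theorem and Filippov's selection lemma therefore provide a measurable $\tilde u$ with values in $U$ such that
$$\int_0^Tv\,(a_i\tilde u+b_i\tilde u^2)\,\mathrm dt=\int_0^T(a_if+b_ig)\,\mathrm dt\qquad\text{for all }i.$$
Let $z=S(T)y_0+Kf$, and take $N(\varepsilon)$ exponents $s_j$ as in (2.1). We choose $a_i,b_i$ so that replacing $(f,g)$ by $(\tilde uv,\tilde u^2v)$ preserves both integrals in (3.6), the number $(\Phi'(z),Kf)$, and all $\mathcal Lf(s_j)$.

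Apply Theorem 1.3 to $v$ with the functions $\tilde ue^{-s_j(T-t)}$ and, if $\rho<\infty$, with $|\tilde u-u^k|^2$ as well. Given $w$, let $u=\tilde u$ on $\{w=1\}$ and $u=u^k$ elsewhere. If $\rho<\infty$, then almost surely
$$\|u-u^k\|_{L^2}^2=\int_0^Tw|\tilde u-u^k|^2\,\mathrm dt=\int_0^Tv|\tilde u-u^k|^2\,\mathrm dt\le\rho^2.$$
So $(u,w)\in\Theta$ almost surely. Since $|uw-f|\le u_b$, property (2.1) gives $\|K(uw-f)\|\le u_b\varepsilon$ almost surely. We apply (1.2) at $z$ and average over $w$. The term $(\Phi'(z),K(uw-f))$ has average zero, the running cost and the penalty average to their values in (3.6), and the variation is bounded by (1.6). □

In particular, the optimal value of the original problem of [2] differs from that of the single convex problem (3.6) by $O(\beta\log^2(1/\beta))$ as $\beta\to0$.

## 4. Optimality of the bounds

In this section we prove matching lower bounds under the following assumption.

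**(S)** The set $\omega$ is open and of class $C^2$, and $\overline\omega\subset\Omega$. For $d=1$ this means that $\omega$ is a finite union of open intervals whose closures are disjoint and lie in $\Omega$.

Then $r=5/4$. We first show that $\mu$ has mass in all sufficiently wide spectral windows.

**Lemma 4.1.** *Assume (S) and let $\gamma=1/(4d+8)$. For large $s$ and $s^{-\gamma}\le\eta\le1$,*
$$\mu([s,(1+\eta)s])\ge c\,\eta\,s^{-1/2}.$$

*Proof.* Put $R=\sqrt{s/a}$ and $W=\eta R/3$. Then $W\ge cs^{5/12}$ and $a(R+W)^2\le(1+\eta)s$. Fix a non-zero $h\in C_c^\infty(0,1)$ with $0\le h\le1$, and let $m(t)=h((|t|-R)/W)$. With $Q=(A/a)^{1/2}$ we have
$$\mu([s,(1+\eta)s])\ge(m(Q)\chi_\omega,\chi_\omega)=\frac1{2\pi}\int_{\mathbb R}\hat m(t)\,(\cos(tQ)\chi_\omega,\chi_\omega)\,\mathrm dt.$$
We compare this with the whole space, as in [24]. Waves propagate with speed one, so for $|t|<\operatorname{dist}(\omega,\partial\Omega)$ the last inner product equals the corresponding one for the Laplacian on $\mathbb R^d$. Both are bounded by $|\omega|$ for all $t$, and $|\hat m(t)|\le CW(1+W|t|)^{-3}$. Therefore
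$$\mu([s,(1+\eta)s])\ge(2\pi)^{-d}\int_{\mathbb R^d}m(|\zeta|)\,|\widehat{\chi_\omega}(\zeta)|^2\,\mathrm d\zeta-CW^{-2}.\tag{4.1}$$

Let $\nu$ be the outer unit normal of $\omega$. By the divergence theorem, $|\zeta||\widehat{\chi_\omega}(\zeta)|=|\int_{\partial\omega}e^{-i\zeta\cdot x}\nu(x)\,\mathrm dS(x)|$. Since $|\zeta|\le2R$ wherever $m(|\zeta|)\ne0$, the first term on the right of (4.1) is at least
$$\frac1{4R^2}\int_{\partial\omega}\int_{\partial\omega}Z(x'-x)\,\nu(x)\cdot\nu(x')\,\mathrm dS(x')\,\mathrm dS(x),\tag{4.2}$$
where $Z(x)=(2\pi)^{-d}\int m(|\zeta|)e^{i\zeta\cdot x}\,\mathrm d\zeta$. This kernel is radial. Integration by parts gives, for every $q\in\mathbb N$,
$$|Z(x)|+R^{-1}|\nabla Z(x)|\le C_qR^d(1+W|x|)^{-q}.$$

Fix $x\in\partial\omega$ and a large $q$. Near $x$, the boundary is a graph $\{(z,g(z)):|z|<z_0\}$ over its tangent plane, with $|g(z)|\le C|z|^2$ and $z_0$ independent of $x$. On this graph, $\nu(x)\cdot\nu(x')\,\mathrm dS(x')=\mathrm dz$. The rest of $\partial\omega$ has distance at least $c$ from $x$, so it contributes $O(R^dW^{-q})=O(1)$ to the inner integral in (4.2). Replacing $Z(z,g(z))$ by $Z(z,0)$ causes an error of at most
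$$CR^{d+1}\int_{\mathbb R^{d-1}}|z|^2(1+W|z|)^{-q}\,\mathrm dz\le C\eta^{-d-1}.$$
Extending the integral to all $z\in\mathbb R^{d-1}$ adds $O(1)$. By Fourier inversion,
$$\int_{\mathbb R^{d-1}}Z(z,0)\,\mathrm dz=\frac1{2\pi}\int_{\mathbb R}m\,\mathrm dt=\frac W\pi\int_0^1h\,\mathrm dt.$$
For $d=1$, the graph is the single point $x$, and its contribution $Z(0)$ has the same value.

Since $\eta^{-d-1}/W\le Cs^{-1/4}$, the inner integral is at least $cW$ for large $s$. Hence (4.2) is at least $cW/R^2\ge c\eta s^{-1/2}$. This dominates the error in (4.1), because $W^{-2}\le Cs^{-5/6}$ and $\eta s^{-1/2}\ge s^{-7/12}$. □

Next we construct test functions with prescribed zeros. For large $X$ put $s_*=X^{3/\gamma}$ and $x_*=\log s_*$.

**Lemma 4.2.** *Assume (S) and let $X$ be large. Let $B(\tau)=\prod_i\frac{\tau-\tau_i}{\tau+\tau_i}$ have at most $X^2$ factors, with all $\tau_i>0$. For $0<\vartheta\le1/s_*$ define*
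$$\psi_{B,\vartheta}(\tau)=B(\tau)\,\frac{\vartheta\tau}{(\vartheta+\tau)^2}\,e^{-s_*\tau}.$$
*Then every $f\in L^\infty(0,T)$ with $|f|\le1$ satisfies*
$$\vartheta^{1/4}\Big|\int_0^T\psi_{B,\vartheta}(\tau)f(T-\tau)\,\mathrm d\tau\Big|\le CX^3\big(\|Kf\|+e^{-2X}\big).\tag{4.3}$$

*Proof.* Let $F=\mathcal Lf$. We first show that
$$|F(s)|\le CXs^{1/4}\big(\|Kf\|+e^{-2X}\big)\qquad\text{for }s\ge s_*.\tag{4.4}$$
On the complex disc of radius $s$ around $3s/2$ we have $|F|\le2/s\le1$. The Taylor polynomial $Q$ of degree $m=\lceil3X\rceil$ at $3s/2$ thus satisfies $|F-Q|\le2^{-m}\le e^{-2X}$ on $[s,2s]$. Let $M=\max_{[s,2s]}|Q|$. Markov's inequality gives $|Q'|\le2m^2M/s$ on $[s,2s]$. Hence $|Q|\ge M/2$ on a subinterval of length $s/(4m^2)$.

This subinterval contains a window $[s',(1+\eta)s']$ with $\eta=1/(8m^2)\ge X^{-3}\ge(s')^{-\gamma}$. By Lemma 4.1, its $\mu$-measure is at least $cX^{-2}s^{-1/2}$. By (1.4), it contains a point at which $|F|\le CXs^{1/4}\|Kf\|$. So $M\le CXs^{1/4}\|Kf\|+2e^{-2X}$, which proves (4.4).

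The rational function $\Psi(\tau)=B(\tau)\vartheta\tau/(\vartheta+\tau)^2$ vanishes at infinity and has only negative poles. By partial fractions, $\Psi(\tau)=\int_0^\infty q(s)e^{-s\tau}\,\mathrm ds$ for $\operatorname{Re}\tau\ge0$, with an exponentially decaying function $q$. For real $t\ne0$ we have $|B(it)|=1$ and $|B'(it)|\le\sum_j2\tau_j/(\tau_j^2+t^2)\le X^2/|t|$. Consequently,
$$|\Psi(it)|=\frac{\vartheta|t|}{\vartheta^2+t^2},\qquad|\Psi'(it)|\le\frac{(X^2+1)\vartheta}{\vartheta^2+t^2}.$$
Plancherel's theorem gives $\int_0^\infty(1+\vartheta^2s^2)|q|^2\,\mathrm ds\le CX^4\vartheta$. Since $s_*\vartheta\le1$, the Cauchy–Schwarz inequality yields
$$\int_0^\infty(s+s_*)^{1/4}|q|\,\mathrm ds\le CX^2\vartheta^{1/2}\Big(\int_0^\infty\frac{(s+s_*)^{1/2}}{1+\vartheta^2s^2}\,\mathrm ds\Big)^{1/2}\le CX^2\vartheta^{-1/4}.$$
By Fubini's theorem, the integral in (4.3) equals $\int_0^\infty q(s)F(s+s_*)\,\mathrm ds$. Now (4.4) completes the proof. □

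These test functions show that certain terminal states can only be approximated with many switches. The averaging argument in part a) follows Newman [17].

**Lemma 4.3.** *Assume (S). There is $C_0\ge4$ such that the following holds for large $X$ with $\varepsilon_X=X^{-C_0}e^{-rX}$.*

*a) If $w\in\mathcal B$ and $\|K(w-\frac12)\|<\varepsilon_X$, then $\mathrm{TV}(w)\ge rX^2/\pi^2-CX\log X$.*

*b) There is a union $E\subset(0,T)$ of $n=rX^2/\pi^2+O(X\log X)$ closed intervals, at mutual distances of at least $e^{-X}/X$, with the following property. If $w\in\mathcal B$ and $\|K((w-\frac1X)\chi_E)\|<\varepsilon_X$, then $w=1$ on a set of positive measure in each of these intervals.*

*Proof.* a) Let $Y=\lfloor X-x_*\rfloor$, and suppose that $\mathrm{TV}(w)\le rY^2/\pi^2$. Let $f=w-\frac12$, and let the zeros of $B$ be the jump points of $\tau\mapsto w(T-\tau)$. Then $\psi_{B,\vartheta}(\tau)f(T-\tau)$ has constant sign. On $[\vartheta/e,\vartheta]$ its modulus is at least $c|B(\tau)|$. For $\vartheta=e^{-x}$ with $x\ge x_*$, estimate (4.3) and the substitution $\tau=e^{-z}$ give
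$$\int_x^{x+1}|B(e^{-z})|\,e^{-rz}\,\mathrm dz\le CX^3\big(\|Kf\|+e^{-2X}\big).$$
We average over $x=X-Y,\dots,X-1$. By Jensen's inequality, (2.2) and $\int\ell=\pi^2/2$,
$$\frac1Y\int_{X-Y}^X|B(e^{-z})|\,e^{-rz}\,\mathrm dz\ge\exp\Big(-\frac{\pi^2\,\mathrm{TV}(w)}{2Y}-rX+\frac{rY}2\Big)\ge e^{-rX}.$$
Since $r<2$, it follows that $\|Kf\|\ge X^{-4}e^{-rX}\ge\varepsilon_X$. As $Y=X-O(\log X)$, this proves a) for any $C_0\ge4$.

b) Take the nodes (2.3) with $N=\lceil rX^2/\pi^2\rceil$, so that $-1\le x_N\le0$. The density $\varpi$ from the proof of Lemma 2.2 is at most $X/3$ on $[x_N,X]$. Consecutive nodes are therefore at least $3/X$ apart. Let $\tau_j=e^{-x_j}$ and $n=\lfloor r(X-x_*)^2/\pi^2\rfloor$. Then $e^{-X}\le\tau_j\le1/s_*$ for $1\le j\le n$. For these $j$, and for $\eta\in(0,1/X]$ to be chosen, set
$$I_j=[\tau_j,(1+\eta)\tau_j],\qquad E=\bigcup_{j=1}^n(T-I_j),\qquad B_j(\tau)=\prod_{\substack{1\le i\le N\\ i\ne j}}\frac{\tau-\tau_i}{\tau+\tau_i}.$$
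The distance between $I_j$ and $I_{j+1}$ is at least $\tau_j(e^{3/X}-1-\eta)\ge e^{-X}/X$.

For $\tau\in I_j$, the point $x=-\log\tau$ is within $1/X$ of $x_j$ and at least $2/X$ away from all other nodes. So $-\log|B_j(\tau)|=V(x)-\ell(1/X)$. Since $x\ge x_*-1\ge x_N+\log X$, Lemma 2.2 gives
$$X^{-C}e^{-rX}\tau_j^{-r}\le|B_j(\tau)|\le X^Ce^{-rX}\tau_j^{-r}\qquad\text{on }I_j.\tag{4.5}$$
For $\tau\in I_i$ with $i\ne j$, exchanging one factor gives
$$|B_j(\tau)|=|B_i(\tau)|\,\Big|\frac{\tau-\tau_i}{\tau+\tau_i}\Big|\,\Big|\frac{\tau+\tau_j}{\tau-\tau_j}\Big|\le3X\eta\,|B_i(\tau)|.\tag{4.6}$$

Let $\psi_j=\psi_{B_j,\tau_j}$. On $I_j$ this function has constant sign and $|\psi_j|\ge c|B_j|$. For all $\tau>0$ we have $|\psi_j(\tau)|\le(\tau/\tau_j)^{1/4}|B_j(\tau)|$. We combine these bounds with (4.5), (4.6), $|I_i|=\eta\tau_i$, $n\le X^2$ and $r=5/4$. With a constant $C_1$ independent of $\eta$, we obtain
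$$\tau_j^{1/4}\,\frac1X\int_{I_j}|\psi_j|\,\mathrm d\tau\ge\eta X^{-C_1}e^{-rX},\qquad\tau_j^{1/4}\sum_{i\ne j}\int_{I_i}|\psi_j|\,\mathrm d\tau\le\eta^2X^{C_1}e^{-rX}.$$
Choose $\eta=X^{-2C_1-1}$, and let $f=(w-\frac1X)\chi_E$. If $w=0$ almost everywhere on $T-I_j$, then $f=-1/X$ there. The left-hand side of (4.3) for $\psi_j$ is then at least $\frac12X^{-3C_1-1}e^{-rX}$. Hence $\|Kf\|\ge\varepsilon_X$ with $C_0=3C_1+5$. □

It remains to turn these estimates into instances of (1.1), in which the continuous control may vary as well.

**Theorem 4.4.** *Assume (S). Let $\alpha>0$, $\lambda\ge0$, $\rho\in[0,\infty]$ and $y_0\in\mathcal H$ be arbitrary, and let $(u^k,v^k)=(u_b,1)$. Let $\Phi=\phi_\kappa$ with $0<\kappa\le1$, and write $\Lambda=\log(\kappa/\beta)$.*

*a) There are a target $y_d$ and a constant $u_{\rm ref}$, both independent of $\beta$, such that*
$$\operatorname{gap}\ge c\min\{\kappa,\ \beta\log^2(2+\kappa/\beta)\}\qquad\text{for all }\beta>0.$$
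*For these data and large $\Lambda$,*
$$\operatorname{gap}=\beta\Big(\frac{\Lambda^2}{5\pi^2}+O(\Lambda\log\Lambda)\Big).$$

*b) For large $\Lambda$,*
$$\sup_{y_d\in\mathcal H,\ u_{\rm ref}\in L^\infty(0,T)}\operatorname{gap}=\beta\Big(\frac{2\Lambda^2}{5\pi^2}+O(\Lambda\log\Lambda)\Big).$$

*Proof.* Let $E\subset(0,T)$ be a finite union of intervals, and let $\bar v=\theta\chi_E$ with $0<\theta<1$. We choose
$$y_d=z^k+\kappa(\bar z-z^k),\qquad\bar z=y(T;u_b,\bar v),\qquad u_{\rm ref}=u_b+\sqrt{2(\lambda+\chi_{E^c})/\alpha},$$
where $E^c=(0,T)\setminus E$. Then $\phi_\kappa(z)-\frac\kappa2\|z-\bar z\|^2$ is constant. For $u\le u_b$ and $0\le w\le1$,
$$\frac\alpha2w|u-u_{\rm ref}|^2+\lambda(1-w)\ge\frac\alpha2w|u-u_b|^2+w\chi_{E^c}+\lambda,$$
with equality if $u=u_b$. Thus there is a constant $J_0$ such that, on $\tilde\Theta$,
$$J(u,w)-J_0\ge\frac\kappa2\|K(uw-u_b\bar v)\|^2+\frac\alpha2\int_0^Tw|u-u_b|^2\,\mathrm dt+\int_{E^c}w\,\mathrm dt+\beta\,\mathrm{TV}(w),\tag{4.7}$$
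with equality if $u=u_b$. In particular,
$$J_0\le\inf_{\tilde\Theta}J\le J_0+\beta\,\mathrm{TV}(\bar v).\tag{4.8}$$
We write $u_b(w-\theta)\chi_E=(uw-u_b\bar v)+(u_b-u)w-u_bw\chi_{E^c}$. Since $K$ is bounded on $L^2(0,T)$ and $\kappa\le1$, inequality (4.7) implies
$$J(u,w)-J_0\ge c\kappa\Big(\|K((w-\theta)\chi_E)\|^2+\int_{E^c}w\,\mathrm dt\Big)+\beta\,\mathrm{TV}(w).\tag{4.9}$$

For large $\Lambda$, define $X$ by $2rX=\Lambda-(2C_0+3)\log\Lambda$. Then $c\kappa\varepsilon_X^2\ge\beta\Lambda^2$ and
$$\frac{rX^2}{\pi^2}=\frac{\Lambda^2}{5\pi^2}+O(\Lambda\log\Lambda).\tag{4.10}$$
By (4.9), every $(u,w)\in\Theta$ satisfies $J(u,w)-J_0\ge\beta\Lambda^2$, which exceeds both claimed lower bounds, or else
$$\|K((w-\theta)\chi_E)\|<\varepsilon_X\qquad\text{and}\qquad\int_{E^c}w\,\mathrm dt<\varepsilon_X^2.\tag{4.11}$$

a) Take $E=(0,T)$ and $\theta=\frac12$. Then $\inf_{\tilde\Theta}J=J_0$ by (4.8). In the case (4.11), Lemma 4.3 a), (4.9) and (4.10) give
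$$J(u,w)-J_0\ge\beta\Big(\frac{\Lambda^2}{5\pi^2}-C\Lambda\log\Lambda\Big).$$
For the matching upper bound, let $\varepsilon=(\beta/\kappa)^{1/2}$ and apply Lemma 1.1 to the $N(\varepsilon)$ functions $e^{-s_j(T-t)}$ from (2.1). The control $w=(1+\sigma)/2$ satisfies $J(u_b,w)-J_0\le\beta(N(\varepsilon)+u_b^2/8)$, and Theorem 2.3 applies.

This proves the asymptotic formula, and with it the first inequality in a) for large $\kappa/\beta$. For arbitrary $\beta$, a binary $w$ either has $\mathrm{TV}(w)\ge1$ or is constant. In the latter case $\|K(w-\frac12)\|=\frac12\|K1\|$, which is positive by (1.4). So (4.9) gives $\operatorname{gap}\ge\min\{\beta,c\kappa\}$, which covers bounded $\kappa/\beta$.

b) The upper bound is Theorem 3.1 c). For the lower bound, take $E$ from Lemma 4.3 b) and $\theta=1/X$. Suppose that (4.11) holds. Then $w=1$ on a set of positive measure in each of the $n$ intervals. Since $\varepsilon_X^2<e^{-X}/X$, also $w=0$ on a set of positive measure between any two consecutive intervals. Hence $\mathrm{TV}(w)\ge2(n-1)$, whereas $\mathrm{TV}(\bar v)=2n/X$. By (4.8)–(4.10),
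$$\operatorname{gap}\ge\beta\Big(\min\{\Lambda^2,\,2n-2\}-\frac{2n}X\Big)\ge\beta\Big(\frac{2\Lambda^2}{5\pi^2}-C\Lambda\log\Lambda\Big).\qquad\square$$

**Example 4.5.** Consider the original problem ($\Phi=\phi_1$, $\lambda=0$, $\rho=\infty$) with $\Omega=(0,1)$ and $\omega=(0.1,0.3)$, a geometry used in [2]. Let $u_{\rm ref}=u_b$, and let $y_d$ be the terminal state produced by the constant input $u_b/2$. These are the data of Theorem 4.4 a). The relaxed minimum is $0$, attained at $(u_b,\frac12)$. Thresholding this minimizer gives a constant control. By (4.9), its cost is bounded below by a positive number independent of $\beta$, even if $u$ is optimized again. In contrast, the binary optimal value is
$$\Big(\frac1{5\pi^2}+o(1)\Big)\beta\log^2\frac1\beta\qquad\text{as }\beta\to0.$$
A single step of Algorithm 1, with $N(\sqrt\beta)$ exponents, attains this value asymptotically.

## 5. Conclusion and outlook

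We extended the exact relaxation theorem of [2] from the linearized tracking term to terminal costs of curvature at most $\kappa$. Rounding costs nothing for $\kappa=0$, and in general it costs no more than $O(\log^2(2+\kappa/\beta))$ switches. Under assumption (S) and for the models $\phi_\kappa$ with $0\le\kappa\le1$, the worst-case gap has order $\min\{\kappa,\beta\log^2(2+\kappa/\beta)\}$, with asymptotic constant $2/(5\pi^2)$. Among these models, the relaxation is therefore exact for all data if and only if $\kappa=0$.

Some questions remain open. The data in our lower bound with constant $2/(5\pi^2)$ depend on $\beta$, while our example with fixed data gives $1/(5\pi^2)$. We do not know the largest constant possible for fixed data, nor whether assumption (S) can be weakened to finite perimeter. Finally, Theorem 1.3 does not involve the dynamics, but Section 2 relies on a linear equation observed at the terminal time. Distributed observation and semilinear equations require other estimates.
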